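# Antipodal Separation, Measure Concentration and the Hardness of Vertex Cover

Claude

*Autonomous unpublished manuscript*

Abstract. Assume that **NP** has no randomized quasi-polynomial time algorithms. We show that VERTEX COVER then cannot be approximated within $2-(\log n)^{-a}$ for any constant $a<1/12$. The algorithm that Karakostas derived from the Arora–Rao–Vazirani theorem achieves $2-\Omega(1/\sqrt{\log n})$, so it is optimal apart from the power of the logarithm. Earlier hardness results concern fixed ratios below 2.

Under the same assumption, for all constants $\epsilon>0$ and $b<1/7$, one cannot find an independent set of size $n/\exp((\log n)^b)$ in a graph of fractional chromatic number at most $2+\epsilon$. In the other direction, size $\Omega(\epsilon\, n^{1-O(\epsilon^2)})$ is attainable in randomized polynomial time. The hardness results come from a concentration theorem for odd Lipschitz functions on a space built from a LABEL COVER instance.

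Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]; G.2.2 [**Discrete Mathematics**]

Additional Key Words and Phrases: Vertex cover, independent sets, graph coloring, hardness of approximation, Lipschitz functions

## 1. *Introduction*

A maximal matching yields a vertex cover of at most twice the optimum size, and every known improvement on the factor 2 vanishes as the number $n$ of vertices grows. The difficult inputs are graphs with an independent set containing almost half the vertices. To beat 2 on such a graph, an algorithm must find an independent set of noticeable density.

This task is geometric. The semidefinite relaxation places the endpoints of each edge at nearly antipodal points of a sphere, so a set of points that is well separated from its own reflection is independent. Arora et al. [2009] proved that well-spread $\ell_2^2$ metrics contain two large sets at distance $\Omega(1/\sqrt{\log n})$. Karakostas [2009] used their theorem to approximate VERTEX COVER within $2-\Omega(1/\sqrt{\log n})$. Agarwal et al. [2005] used it to approximate several deletion problems within $O(\sqrt{\log n})$.

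Arora et al. close by asking whether stronger relaxations might have much smaller integrality gaps. For VERTEX COVER, a recent preprint [OpenAI 2026a] shows that every fixed ratio below 2 is **NP**-hard. That statement leaves room for ratios such as $2-1/\log\log n$, and so does not decide whether a power of $\log n$ must be lost.

We show that it must, assuming that **NP** has no randomized quasi-polynomial time algorithms. Under this assumption the best achievable ratio for VERTEX COVER is $2-(\log n)^{-\Theta(1)}$. The gap we produce is in fact much wider than this application needs. In one case the graph has fractional chromatic number $2+(\log n)^{-\Omega(1)}$. In the other, all of its independent sets have density $\exp(-(\log n)^{\Omega(1)})$.

Our proof uses the geometry of the algorithms in reverse. From a formula we build a metric space with an antipodal map. If the formula is satisfiable, almost all of the space splits into two antipodal sets that are far apart. If not, measure concentration forces every set that is far from its reflection to be exponentially small.

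The results have three limitations. The exponent $1/12$ does not match the algorithmic exponent $1/2$. The assumption is stronger than $\mathbf P\ne\mathbf{NP}$. Finally, the proof needs the antipodal map, so it gives nothing for UNIFORM SPARSEST CUT itself.

1.1. RELATED PRIOR WORK.

1.1.1. *Hardness of Approximation.* Dinur and Safra [2005] proved **NP**-hardness of the ratio 1.36, and the 2-to-2 theorem [Khot et al. 2023] raised this to any constant below $\sqrt2$. Under the Unique Games Conjecture, Khot and Regev [2008] reached every constant below 2, and Bansal and Khot [2009] did so for almost bipartite graphs.

The closest work is OpenAI [2026a], which removes the conjecture. We follow the outline of that reduction as we recall it. It places a LABEL COVER constraint between every two of several positions, thresholds a sum of bounded scores, and analyzes the distance function of an independent set. These ideas should be credited to that preprint, although we use none of its results.

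Our contribution is an analysis that needs only polynomially many real parameters per position and gives an exponential tail bound. Shortening the long code to improve a reduction goes back to Barak et al. [2015]. Randomizing the honest proof to control the fractional chromatic number is an idea of Feige and Kilian [1998]. For UNIFORM SPARSEST CUT, constant-factor hardness and a nearly tight integrality gap appear in OpenAI [2026b; 2026c].

1.1.2. *Algorithms.* In a graph with an independent set of size $(1/2-\epsilon)n$, the methods of Karger et al. [1998] and Alon and Kahale [1998] find one of size $n^{1-O(\epsilon)}$. Bafna et al. [2024] record this as the best worst-case bound. Section 6 replaces $\epsilon$ by $\epsilon^2$ in the exponent. The geometric fact behind this is a Gaussian-tail form of the Arora–Rao–Vazirani theorem, due to Chang et al. [2024, Theorem 3]. We give a short direct proof of the antipodal version that we need.

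## 2. *Definitions and Results*

Input graphs are simple and unweighted, and $\alpha(G)$ is the size of a largest independent set. Logarithms are natural. Quasi-polynomial time means time $\exp((\log n)^{O(1)})$.

*Definition* 1 (*$\epsilon$-bipartite*). A graph is *$\epsilon$-bipartite* if there is a random pair $(I_+,I_-)$ of disjoint independent sets such that every vertex lies in each of them with probability at least $1/2-\epsilon$.

Such a graph has fractional chromatic number at most $2/(1-2\epsilon)$. It has an independent set of size at least $(1/2-\epsilon)n$, and it can be made bipartite by deleting at most $2\epsilon n$ vertices.

THEOREM 1 (MAIN). *Let $a,b>0$ be constants with $12a+7b<1$. There is a deterministic algorithm that maps a 3-CNF formula of sufficiently large size $s$, in time $\exp(O(\log^4 s))$, to an $n$-vertex graph $G$ with the following properties.*

(1) *If the formula is satisfiable, then $G$ is $(\log n)^{-a}$-bipartite.*

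(2) *If it is unsatisfiable, then $\alpha(G)\le n\exp(-(\log n)^b)$.*

COROLLARY 2. *Fix $0<a<1/12$, $0<b<1/7$ and $\epsilon>0$. Unless **NP** has randomized quasi-polynomial time algorithms, none of the following can be done in randomized quasi-polynomial time.*

(1) *Approximating* VERTEX COVER *within $2-(\log n)^{-a}$.*

(2) *Given a graph of fractional chromatic number at most $2+\epsilon$, finding an independent set of size at least $n/\exp((\log n)^b)$, or a coloring with at most $\exp((\log n)^b)$ colors.*

(3) *Approximating within $(\log n)^a$ the least number of vertices whose deletion leaves a bipartite graph.*

PROOF. For (1) and (3), apply Theorem 1 with some $a'\in(a,1/12)$ and a small $b'>0$. Write $\epsilon'=(\log n)^{-a'}$ and $\delta=\exp(-(\log n)^{b'})$. The minimum vertex cover has size at most $(1/2+\epsilon')n$ in the satisfiable case and at least $(1-\delta)n$ otherwise. The ratio is at least $2-4\epsilon'-2\delta$, which exceeds $2-(\log n)^{-a}$ for large $n$. The corresponding bounds for the deletion problem are $2\epsilon'n$ and $(1-2\delta)n$.

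For (2), use some $b'\in(b,1/7)$ and a small $a'>0$. Either kind of output exhibits an independent set too large for the unsatisfiable case. □

Since the reduction is deterministic, the corollary also holds with "randomized" deleted in both places. The next theorem limits how far Theorem 1 could be improved.

THEOREM 3. *There are a constant $C$ and a randomized polynomial-time algorithm that, given $0<\epsilon<1/2$ and a graph with $\alpha(G)\ge(1/2-\epsilon)n$, finds an independent set of expected size $\Omega(\epsilon\,n^{1-C\epsilon^2})$.*

2.1. THE STARTING POINT. A LABEL COVER instance has disjoint sets of left and right variables, an alphabet $\Sigma$, and a multiset $E$ of constraints. Each constraint has a left endpoint, a right endpoint and a map $\pi:\Sigma\to\Sigma$. An assignment of symbols to the variables satisfies the constraint if $\pi$ sends the left symbol to the right symbol. The *value* of the instance is the largest fraction of constraints that one assignment satisfies.

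We use the following standard consequence of the PCP and parallel repetition theorems.

THEOREM 4 ([Arora and Safra 1998; Arora et al. 1998; Raz 1998]). *There is a constant $C_0$ such that, for every integer $K\ge1$, a 3-CNF formula of size $s\ge2$ can be mapped in time $s^{O(K)}$ to a* LABEL COVER *instance with $|E|\le s^{C_0K}$ and $|\Sigma|\le e^{C_0K}$. Its value is 1 if the formula is satisfiable, and at most $e^{-K}$ otherwise.*

## 3. *The Reduction*

The construction has two integer parameters $m$ and $K$. Throughout Sections 3–5, $m$ exceeds a sufficiently large absolute constant and $1\le K\le\sqrt m$. We fix the instance supplied by Theorem 4.

3.1. BROAD OUTLINE OF PROOF. A point of our space gives each of $m$ positions a list of variables and a weight vector. Any answer to the variables of a position receives a score in $[-1,1]$, determined by its weight vector. A satisfying assignment supplies answers for all positions, and the sum of their scores is an odd Lipschitz function of typical size $\sqrt m$.

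We will show that, when the value is small, every odd Lipschitz function has typical size $O(m^{1/4})$. Consider the gradient of such a function with respect to the weights, after smoothing. If this gradient is long, the Lipschitz condition in the weights forces it to favor many mutually consistent answers. On the other hand, the gradient moves only a little when the variables of one position are replaced. So among these positions there are two whose favored answers each survive replacement of the other's variables. Such a pair gives a strategy for LABEL COVER.

It follows that the gradient is almost always short, and a martingale inequality gives concentration. Separation at a scale between $m^{1/4}$ and $\sqrt m$ then distinguishes the two cases.

3.2. TUPLES AND LABELS. A *tuple* $q$ assigns a constraint $q_{jk}\in E$ to each pair $1\le j<k\le m$. Its left endpoint *belongs to* position $j$, and its right endpoint belongs to position $k$. The *view* of a position is the ordered list of the $m-1$ endpoints that belong to it. Let $Q$ be the set of all tuples. Two tuples are *neighbors* if they give the same view to all positions except possibly one.

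An *answer* is a string $\omega\in\Sigma^{m-1}$. When it is used at position $j$, we index its entries as $\omega(k)$, $k\neq j$. A *label* is a pair $\lambda=(\omega,i)$, where $1\le i\le P$ and $P$ is chosen in the next lemma. The index $i$ takes part in no constraint. It will be used to cover every vertex in the satisfiable case.

Labels $\lambda_j=(\omega_j,i_j)$, $1\le j\le m$, are *consistent with $q$* if, for all $j<k$, the symbols $\omega_j(k)$ and $\omega_k(j)$ satisfy $q_{jk}$. Consistent labels always exist, because each pair $j<k$ uses its own two entries.

LEMMA 5. *There is a power of four $P=\Theta(m^2K)$, and there are unit vectors $\phi(\lambda)\in\{\pm P^{-1/2}\}^P$, computable in time $2^{O(P)}$, such that*

(1) *$|\langle\phi(\lambda),\phi(\lambda')\rangle|\le1/\sqrt m$ whenever $\lambda\ne\lambda'$;*

(2) *for each $\omega$, the vectors $\phi(\omega,1),\dots,\phi(\omega,P)$ are orthonormal.*

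PROOF. Let $P$ be the least power of four that is at least $4(C_0+1)m^2K$. Let $h_1,\dots,h_P$ be the rows of a Hadamard matrix. We choose sign vectors $r_\omega\in\{\pm1\}^P$ one at a time, and let $\phi(\omega,i)$ be the coordinatewise product of $r_\omega$ and $h_i$, divided by $\sqrt P$. This gives (2).

Suppose the next $r_\omega$ is chosen at random. By Hoeffding's inequality, it violates (1) against some earlier answer with probability at most $2P^2e^{C_0mK}e^{-P/2m}<1$. Exhaustive search therefore finds a valid choice. □

Note that $P\le m^3$. We write $c\in\mathbb R^{mP}$ in blocks as $(c_1,\dots,c_m)$, and use $|\cdot|$ for Euclidean length. Each tuple defines a seminorm

$$\|c\|_q=\max\Big\{\sum_{j=1}^m|\langle c_j,\phi(\lambda_j)\rangle|\ :\ (\lambda_1,\dots,\lambda_m)\text{ consistent with }q\Big\}. \tag{1}$$

It satisfies $\|c\|_q\le\sum_j|c_j|\le\sqrt m\,|c|$. We also record that a standard Gaussian vector $g\in\mathbb R^{mP}$ satisfies

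$$\Pr[\|g\|_\infty>m/2]\le 2mPe^{-m^2/8}\le e^{-m}. \tag{2}$$

3.3. THE GRAPH. Let $Z$ be the set of points of $[-m,m]^{mP}$ whose coordinates are integer multiples of $1/(mP)$. Let $[c]$ denote a point of $Z$ nearest to $c$. If $\|c\|_\infty\le m$, then each block of $c-[c]$ has length at most $1/(2m)$, and so

$$\|c-[c]\|_q\le1/2\qquad\text{for every }q. \tag{3}$$

Our space is $V=Q\times Z$. The *antipode* of $x=(q,z)$ is $\bar x=(q,-z)$. We link points of $V$ in two ways:

- $(q,z)$ and $(q,z')$ are joined by a link of length $\|z-z'\|_q$;
- $(q,z)$ and $(q',z)$ are joined by a link of length 2 if $q$ and $q'$ are neighbors.

Let $d$ be the shortest-path distance, possibly infinite. The antipodal map preserves $d$. Let $w$ be the distribution of $(q,[g])$ for a uniform tuple $q$ and an independent standard Gaussian $g$.

*Definition* 2 (*regular point*). A point $(q,z)$ is *regular* if, for every position $j$ and every answer $\omega$, at least $P/4$ indices $i$ satisfy $|\langle z_j,\phi(\omega,i)\rangle|\ge1/2$.

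LEMMA 6. *The regular points have total weight at least $1-2e^{-m}$.*

PROOF. Fix $j$ and $\omega$. By Lemma 5(2), the $P$ numbers $\langle g_j,\phi(\omega,i)\rangle$ are independent standard Gaussians. Each has absolute value at least 1 with probability more than $0.31$. By Hoeffding's inequality, fewer than $P/4$ of them do so with probability at most $e^{-P/140}$. Summing over $j$ and $\omega$ gives at most $me^{C_0mK-P/140}\le e^{-m}$.

Outside the event in (2), rounding changes each of these numbers by at most $1/2$. □

> BUILD-GRAPH:
>
> Parameters: $t=\lceil16\sqrt K\,m^{1/4}\rceil$ and $W=|V|$.
>
> Step 1: For each regular $x\in V$, create $n_x\ge0$ copies of $x$, where $|n_x-W^2w(x)|\le1$.
>
> Step 2: Join a copy of $x$ and a copy of $y$ by an edge whenever $d(x,\bar y)\le2t$. This includes two different copies of the same point. Output the resulting graph $G$.

The edge relation is symmetric because $d(x,\bar y)=d(\bar x,y)$. By Lemma 6, the number of vertices satisfies $W^2/2\le n\le2W^2$.

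The link lengths are rational and can be found by enumerating labels. The weights are products of one-dimensional Gaussian integrals, divided by $|Q|$, and are needed only to $O(\log W)$ bits. Thus both $n$ and the running time are at most

$$\exp\big(O(m^2K\log s+m^3K\log m)\big). \tag{4}$$

3.4. THE SATISFIABLE CASE.

LEMMA 7. *If the instance has value 1, then $G$ is $O(\sqrt K/m^{1/4})$-bipartite.*

PROOF. Fix a satisfying assignment. Let $\omega_j(q)$ list its symbols on the view of position $j$. Choose indices $i_j\in\{1,\dots,P\}$ and signs $\chi_j\in\{\pm1\}$ independently and uniformly. With $\operatorname{clip}(u)=\max(-1,\min(1,u))$, define

$$\Theta(q,z)=\sum_{j=1}^m\chi_j\operatorname{clip}\big(\langle z_j,\phi(\omega_j(q),i_j)\rangle\big).$$

Clearly $\Theta(\bar x)=-\Theta(x)$. The labels used here are consistent with $q$, so $\Theta$ changes by at most $\|z-z'\|_q$ along a link of the first kind. Along a link of the second kind, at most one summand changes, and it changes by at most 2. Hence $\Theta$ is 1-Lipschitz for $d$.

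If $\Theta(x)>t$ and $\Theta(y)>t$, then $d(x,\bar y)\ge\Theta(x)+\Theta(y)>2t$. This holds also when $x=y$. So the copies of points with $\Theta>t$ form an independent set $I_+$. Likewise those with $\Theta<-t$ form an independent set $I_-$.

Now fix a regular point $x$. The summands of $\Theta(x)$ are independent, symmetric and bounded by 1. By regularity, each has variance at least $1/16$. The Berry–Esseen theorem gives $\Pr[|\Theta(x)|\le t]=O(t/\sqrt m)$. By symmetry, each copy of $x$ lies in each of $I_+$ and $I_-$ with probability $1/2-O(t/\sqrt m)$. □

## 4. *A Concentration Theorem*

*Definition* 3 (*admissible function*). A function $F:Q\times\mathbb R^{mP}\to[-m,m]$ is *admissible* if

(i) $F(q,-c)=-F(q,c)$ for all $q,c$;

(ii) $|F(q,c)-F(q,c')|\le\|c-c'\|_q$ for all $q,c,c'$;

(iii) $|F(q,c)-F(q',c)|\le3$ whenever $q,q'$ are neighbors and $\|c\|_\infty\le m$.

THEOREM 8 (CONCENTRATION). *Suppose the instance has value at most $e^{-K}$. Let $q$ be a uniform tuple and $g$ an independent standard Gaussian. For every admissible $F$ and every $\tau>0$,*

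$$\Pr[F(q,g)\ge\tau]\le\exp\Big(-\frac{\tau^2}{64\sqrt m}\Big)+2m^4e^{-K}.$$

Condition (ii) alone gives a tail of the form $\exp(-\tau^2/2m)$. The point of the theorem is that $m$ is replaced by $O(\sqrt m)$.

4.1. STABLE FIELDS. We first isolate the two properties of gradients that the proof uses.

*Definition* 4 (*$L$-stable field*). A map $v:Q\to\mathbb R^{mP}$ is an *$L$-stable field* if

$$\langle v(q),c\rangle\le\|c\|_q\quad\text{for all }q\text{ and }c, \tag{5}$$

$$|v(q)-v(q')|\le L\quad\text{for all neighbors }q,q'. \tag{6}$$

LEMMA 9 (STABLE FIELDS ARE SHORT). *Suppose the instance has value at most $e^{-K}$, and let $v$ be an $L$-stable field. Then all but an $m^3e^{-K}$ fraction of tuples satisfy*

$$|v(q)|^2\le3(1+L)\sqrt m.$$

PROOF. *Step 1: short lists.* Let $\mathcal K\subset\mathbb R^P$ be the convex hull of the vectors $\pm\phi(\lambda)$. Applying (5) to vectors supported on block $j$ gives
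$$\langle v_j(q),c_j\rangle\le\max_\lambda|\langle c_j,\phi(\lambda)\rangle|$$
for every $c_j$. By the separating hyperplane theorem, $v_j(q)\in\mathcal K$.

For $u\in\mathcal K$ define

$$\operatorname{List}(u)=\{\lambda:\ |\langle u,\phi(\lambda)\rangle|\ge2/\sqrt m\}.$$

Write $u=\sum_\lambda\mu_\lambda\phi(\lambda)$ with $\sum_\lambda|\mu_\lambda|\le1$. Lemma 5(1) gives $|\langle u,\phi(\lambda)\rangle|\le|\mu_\lambda|+1/\sqrt m$. Each member of the list therefore has $|\mu_\lambda|\ge1/\sqrt m$, so the list has at most $\sqrt m$ members.

*Step 2: resampling one position.* Given $q$ and $k$, form a random tuple $q^{(k)}$ as follows. Independently for each $j\ne k$, replace the constraint between $j$ and $k$ by a uniformly random constraint with the same endpoint on $j$'s side. Leave all other constraints unchanged. Only the view of $k$ can change, so $q^{(k)}$ is a neighbor of $q$.

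Define $u_j^k(q)=\mathbb E\,v_j(q^{(k)})$, which lies in $\mathcal K$ by convexity. By (6) and Jensen's inequality, for every $q$ and $k$,

$$\sum_{j\ne k}|v_j(q)-u_j^k(q)|^2\le L^2. \tag{7}$$

*Step 3: decoding.* Say that a pair $j<k$ *succeeds* at $q$ if there are labels
$$(\omega,i)\in\operatorname{List}(u_j^k(q)),\qquad(\omega',i')\in\operatorname{List}(u_k^j(q))$$
such that $\omega(k)$ and $\omega'(j)$ satisfy $q_{jk}$.

Fix $j<k$, and fix all constraints of $q$ except $q_{jk}$, which remains uniform in $E$. The distribution of $q^{(k)}$ now depends only on the left endpoint of $q_{jk}$. Hence $u_j^k(q)$ is a function of that endpoint. Similarly, $u_k^j(q)$ is a function of the right endpoint.

This defines a random assignment for the LABEL COVER instance. Each left variable draws a uniform label $(\omega,i)$ from its list and takes the symbol $\omega(k)$. Each right variable independently draws $(\omega',i')$ from its list and takes $\omega'(j)$. Variables with empty lists take any symbol.

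If the pair succeeds for a given choice of $q_{jk}$, that constraint is satisfied with probability at least $1/m$. Since the value is at most $e^{-K}$, the pair succeeds for at most an $me^{-K}$ fraction of the choices. Now average over the fixed constraints and sum over all pairs. At all but an $m^3e^{-K}$ fraction of tuples, no pair succeeds.

*Step 4: counting pairs.* Fix a tuple $q$ at which no pair succeeds, and drop it from the notation for $v$ and $u$. Take $c=v$ in (5). By (1), there are labels $\lambda_1,\dots,\lambda_m$ consistent with $q$ such that

$$|v|^2\le\sum_jx_j,\qquad\text{where }x_j=|\langle v_j,\phi(\lambda_j)\rangle|\le1.$$

Put $y_j=\max(0,\,x_j-2/\sqrt m)$. Consider two positions $j\ne k$. The labels are consistent and the pair does not succeed, so either $\lambda_j\notin\operatorname{List}(u_j^k)$ or $\lambda_k\notin\operatorname{List}(u_k^j)$. In the first case $|v_j-u_j^k|\ge y_j$, and in the second $|v_k-u_k^j|\ge y_k$. In both cases

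$$|v_j-u_j^k|^2+|v_k-u_k^j|^2\ge\min(y_j,y_k)^2. \tag{8}$$

Let $y_{(1)}\ge\dots\ge y_{(m)}$ be the $y_j$ in decreasing order. For $\ell\ge2$, sum (8) over all pairs among the $\ell$ positions with the largest values. By (7),

$$\binom\ell2y_{(\ell)}^2\le\ell L^2,\qquad\text{so}\qquad y_{(\ell)}\le L\sqrt{\frac2{\ell-1}}.$$

Therefore

$$|v|^2\le2\sqrt m+1+L\sum_{\ell=2}^m\sqrt{\frac2{\ell-1}}\le3(1+L)\sqrt m.\qquad□$$

4.2. SMOOTHED GRADIENTS. Let $F$ be admissible. For $p\in\mathbb R^{mP}$ and $0<\sigma\le1$, define

$$v^{p,\sigma}(q)=\nabla_p\,\mathbb E_g F(q,p+\sigma g)=\frac1\sigma\,\mathbb E_g\big[g\,F(q,p+\sigma g)\big]. \tag{9}$$

The second expression is obtained by differentiating the Gaussian density.

LEMMA 10. *For all $p,\sigma,q$ we have $|v^{p,\sigma}(q)|^2\le m$. If $\|p\|_\infty\le m/2$, then $v^{p,\sigma}$ is a $(4/\sigma)$-stable field.*

PROOF. Averaging over $g$ preserves condition (ii) of Definition 3. Taking directional derivatives gives (5). Since $\|c\|_q\le\sqrt m\,|c|$, the first claim follows.

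Now let $\|p\|_\infty\le m/2$, let $q,q'$ be neighbors, and put $\Delta=F(q,p+\sigma g)-F(q',p+\sigma g)$. We always have $|\Delta|\le2m$. By condition (iii), $|\Delta|\le3$ outside the event in (2). Thus $\mathbb E\Delta^2\le9+4m^2e^{-m}\le16$. For any unit vector $c$, (9) and the Cauchy–Schwarz inequality give

$$\langle v^{p,\sigma}(q)-v^{p,\sigma}(q'),c\rangle=\frac1\sigma\,\mathbb E\big[\langle g,c\rangle\Delta\big]\le\frac4\sigma.\qquad□$$

*Remark* 1. The bound $4/\sigma$ controls the change in all $m$ blocks together, and does not depend on the dimension. This is why one position cannot disturb the lists of many others.

4.3. PROOF OF THEOREM 8. We use the classical Brownian approach to Gaussian concentration. Let $(B_r)_{0\le r\le1}$ be a standard Brownian motion in $\mathbb R^{mP}$, independent of $q$, and set

$$M_r=\mathbb E[F(q,B_1)\mid q,B_r].$$

For each $q$ this is a bounded continuous martingale with $M_1=F(q,B_1)$. Since $F$ is odd, $M_0=0$. By Itô's formula, its quadratic variation at time 1 is

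$$A=\int_0^1\big|v^{B_r,\sqrt{1-r}}(q)\big|^2\,dr.$$

Call a time $r<1$ *bad* if the integrand exceeds $15\sqrt m/\sqrt{1-r}$. Fix $r$ and condition on $B_r=p$, where $\|p\|_\infty\le m/2$. The tuple $q$ is still uniform. Apply Lemmas 9 and 10 with $\sigma=\sqrt{1-r}$, noting that $3(1+4/\sigma)\le15/\sigma$. They show that $r$ is bad with conditional probability at most $m^3e^{-K}$. By (2), $r$ is therefore bad with probability at most $m^3e^{-K}+e^{-m}\le2m^3e^{-K}$.

Let $T$ be the Lebesgue measure of the set of bad times. Then $\mathbb ET\le2m^3e^{-K}$. The integrand never exceeds $m$, so $A\le30\sqrt m+mT$. Markov's inequality gives

$$\Pr[A>32\sqrt m]\le\Pr[T>2/\sqrt m]\le2m^4e^{-K}.$$

For every $\theta>0$, the exponential martingale satisfies $\mathbb E\exp(\theta M_1-\theta^2A/2)\le1$. Hence

$$\Pr[M_1\ge\tau\text{ and }A\le32\sqrt m]\le\exp(-\theta\tau+16\theta^2\sqrt m).$$

Take $\theta=\tau/(32\sqrt m)$ and add the two estimates. □

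## 5. *Proof of the Main Theorem*

It remains to turn an independent set into an admissible function, and then to choose the parameters.

LEMMA 11. *If the instance has value at most $e^{-K}$, then $\alpha(G)\le10m^4e^{-K}n$.*

PROOF. Take an independent set $J$ of $G$. It contains at most one copy of each point $x$ with $d(x,\bar x)\le2t$. Let $I\subseteq V$ consist of the remaining points that have a copy in $J$. Then

$$|J|\le W^2w(I)+W,\qquad d(\bar x,y)>2t\ \text{ for all }x,y\in I. \tag{10}$$

Put $D(x)=\min(2t,d(x,I))$. This function is 1-Lipschitz on $V$. It vanishes on $I$ and equ
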